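\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem*{informal}{Theorem (informal)}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\M}{\mathcal M}
\newcommand{\T}{\mathsf T}
\newcommand{\cC}{\mathcal C}
\newcommand{\cK}{\mathcal K}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cP}{\mathcal P}
\newcommand{\bA}{\mathbf A}
\newcommand{\bT}{\mathbf T}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\clip}{clip}
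\DeclareMathOperator{\Lip}{Lip}

\title{Learning the Manifold-Index Model in polynomial time:\\
arbitrary designs, unbounded noise and singular links}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the Manifold-Index Model the regression function is $f\circ\Pi_\M$, with
$\M\subset\R^D$ an unknown $m$-dimensional manifold and $f:\M\to\R^p$ an
unknown link. Wu and Maggioni attain the prediction rate $n^{-4/(m+4)}$, up
to logarithms, in polynomial time. They need a regular distribution of the
predictors, well separated response preimages and small bounded noise. For
links that vary on the scale of the reach, we remove all three conditions.
The predictors may have any distribution in any tube of radius below the
reach, and the noise may be sub-Gaussian of any size. For full-rank links of
every smoothness $s>1$, our estimator has risk of order
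$\min(D,\sqrt n)^{(2s-m)_+/(2s+m)}n^{-2s/(2s+m)}$, with one more logarithm
when $2s=m$. Apart from that logarithm, this is optimal in both $n$ and $D$.
The rate of Wu and Maggioni is retained under their isolated rank losses.
We also obtain rates with exponent free of $D$ for singularities of finite
order, which cover generic smooth links with $p\ge m$. The running time is
polynomial in $n$ and $D$. Under a lattice assumption, some rank condition
is necessary.
\end{abstract}

\section{Introduction}

Given $n$ independent copies of a pair $(X,Y)\in\R^D\times\R^p$, we want to
estimate $F(x)=\E[Y\mid X=x]$. For a general function of smoothness $s$ the
optimal mean squared error is $n^{-2s/(2s+D)}$ \citep{Stone}. A structural
model overcomes this curse of dimensionality when the exponent does not
involve $D$, the constant is polynomial in $D$, and the estimator can be
computed in time polynomial in $n$ and $D$. \citet{WM} established these
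three properties for the Manifold-Index Model, using detailed hypotheses on
the distribution of $X$. We ask what remains possible when nothing is known
about that distribution.

\subsection{The Manifold-Index Model}

Let $\M\subset\R^D$ be an $m$-dimensional submanifold, and choose the unit
of length so that its reach is at least one. The nearest-point projection
$\Pi_\M$ is then defined at distance less than one from $\M$
\citep{Federer}.

\begin{definition}[\citealp{WM}]
The pair $(X,Y)$ obeys the Manifold-Index Model with tube ratio $c<1$ if
$\dist(X,\M)\le c$ and $F=f\circ\Pi_\M$ for a link $f:\M\to\R^p$. We write
$Q=\Pi_\M X$.
\end{definition}

The main result of \citet[Theorem~3.5]{WM} bounds the prediction risk of a
polynomial-time estimator by $\widetilde O(n^{-4/(m+4)})$, and also bounds
its tangent-space error. It has five assumptions:
\begin{enumerate}[({A}1),itemsep=0pt]
\item $\M$ is compact and $C^3$, and $c<2/3$;
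\item $Q$ has a smooth positive density, the normal displacement is
centered, nearly isotropic and slowly varying in law, it satisfies a
variance inequality, and curvature times its spread is small;
\item $f$ is $C^{1,1}$, and $Df$ loses rank only at finitely many points,
at a linear rate, with small curvature near those points;
\item base points within a few tube radii of each other are close whenever
their responses are close;
\item the noise on the initialization sample is bounded by a small
fraction of the response scale.
\end{enumerate}
Their Appendix~C shows that a search over an exponentially large net needs
neither (A2), (A4), bounded noise nor a rank condition. It leaves open
whether an efficient estimator can do the same.

\paragraph{Problem statement.}
\emph{Estimate $F$ in $L^2(\PP_X)$, in time polynomial in $n$ and $D$,
uniformly over all laws of $X$ on the tube and all sub-Gaussian noise laws
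of a given size.}

\subsection{Main result}

With $D_n=\min\{D,\sqrt n\}$, put
\begin{equation}\label{eq:Psi}
\Psi(n,D)=n^{-2s/(2s+m)}\times
\begin{cases}
1,&2s<m,\\
\log(2D_n),&2s=m,\\
D_n^{(2s-m)/(2s+m)},&2s>m.
\end{cases}
\end{equation}

\begin{informal}
Fix $m$, $p$, $c<1$, $s>1$ and bounds on the size and regularity of a
$C^{s+1}$ manifold and a $C^s$ link. For every law of $X$ on the tube, an
estimator computable in time polynomial in $n$ and $D$ has risk
\begin{enumerate}[(a),itemsep=0pt]
\item $O(\Psi(n,D))$ if $Df$ has rank $m$ on the support of $Q$;
\item $\widetilde O((D^{2m+2}/n)^{4/(m+4)})$ if $s=2$ and $Df$ loses rank at
isolated points, at a linear rate;
\item $D^{O(1)}n^{-2s/(2s+rm)}$ if the singularities of $f$ have order at
most $r$ and $s/r\in\{2,3,\dots\}$.
\end{enumerate}
\end{informal}

Theorem~\ref{thm:main} is the precise statement. Every single model that
satisfies (A1) and (A3) falls under (b). As $D$ grows, \citet{WM} also let
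the link vary on the shorter length $D^{-1/2}$. In that regime we use their
initialization, and with it their assumptions. Our refinement then removes
the logarithms in $n$ from the leading term for full-rank links, and lowers
the power of $D$ in all cases (Corollary~\ref{cor:WM}). We treat prediction
only, since an arbitrary design does not determine the tangent spaces.

\subsection{Contributions}

\begin{enumerate}[(i)]
\item \emph{Fewer assumptions.} Theorem~\ref{thm:main} uses neither (A2)
nor (A4) nor any smallness of curvature. It allows every $c<1$ and
unbounded, heteroscedastic noise. No inverse regression is involved.
\item \emph{All smoothness orders, at the optimal cost in $D$.} For
full-rank links we cover every $s>1$, including $1<s<2$. For $2s\ne m$ the
efficient estimator matches the minimax risk up to a constant independent
of $n$ and $D$. If $2s<m$ the ambient dimension has no statistical cost.
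\item \emph{Singular links.} Part (b) includes scalar links on closed
curves with nondegenerate maxima and minima. Part (c) includes folds and
cusps along hypersurfaces, and generic smooth links for all $p\ge m$. The
theorem of \citet{WM} excludes scalar extrema and is vacuous for $p=m\ge2$,
as their Appendix~A.9 explains.
\item \emph{The role of the rank condition.} Known cryptographic reductions
show that rank $m-1$ is not enough (Proposition~\ref{prop:hard}). For
arbitrary designs, this also rules out an analogous theorem for links of
rank $p<m$.
\end{enumerate}

\subsection{Context and related work}

\paragraph{Nonlinear index models.}
Curves with monotone or coarsely monotone links were studied by
\citet{KKN} and \citet{WMcurve}. For manifolds, \citet{Shen} prove
approximation and generalization bounds for transformers, without an
efficient training algorithm, and \citet{Kokot} study local gradient outer
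products. \citet{SK} allow a general smooth inner function and obtain an
exponent that depends on $D$. The closest work is \citet{WM}, from which we
take the model and the formulation of isolated rank loss.

\paragraph{Regression on the current prediction.}
Alternating between a linear correction and a one-dimensional calibration
is the principle of the Isotron \citep{KS}. \citet{GH} fit least squares on
the level sets of the current predictor, and prove convergence under a
weak-learning condition. Our iteration is of this kind. What we add is that
the geometry of a tube supplies a pointwise weak learner with a constant
relative gain, also near singularities, and that this learner can be fitted
at the nonparametric rate.

\paragraph{Borrowed tools.}
Each regression uses the predictor of \citet{FW}, in the form analyzed by
\citet{MVZ}, with a ridge penalty added. The initialization combines
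perceptron-based covers \citep{Zhang} with sample compression \citep{LW}.
Partitions are selected by complexity penalties and dynamic programming
\citep{Barron,Donoho}. The hardness argument is that of \citet{SZB} and
\citet{LZZ}, placed on a closed manifold.

\subsection{Organization and notation}

Section~\ref{sec:core} explains the mechanism. Section~\ref{sec:theory}
contains the assumptions, the estimator and the results, and
Section~\ref{sec:disc} their limitations. Upper bounds are proved in
Appendix~\ref{app:proof} and lower bounds in Appendix~\ref{app:lower}.

We write $|\cdot|$ for Euclidean norms, $\|\cdot\|$ for operator norms,
$\sigma_j$ for the $j$th largest singular value and $\dagger$ for the
pseudoinverse. The closed ball of radius $r$ about $0\in\R^d$ is $B_d(r)$.
For $j=\lceil s\rceil-1$, the $C^s$ norm of a vector-valued map controls its
derivatives up to order $j$ and the $(s-j)$-H\"older seminorm of the last
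one. Thus $C^2$ means $C^{1,1}$.

\section{The core idea: affine fibers and repeated least squares}
\label{sec:core}

\subsection{A correction that is affine in the predictor}

Suppose that $p=m$ and that $u=f(q)$ is a coordinate on a small patch of
$\M$, with inverse $q(u)$. Then $F(x)$ minimizes
$u\mapsto\frac12|x-q(u)|^2$. The negative gradient of this function is
\[
V(x,u)=Dq(u)^\T(x-q(u)).
\]
Below the reach the minimum is nondegenerate, so near it
\begin{equation}\label{eq:idea}
\langle F(x)-u,V(x,u)\rangle\gtrsim|F(x)-u|^2,\qquad
|V(x,u)|\lesssim|F(x)-u|.
\end{equation}
The map $V$ is unknown, but it is affine in the $D$ variables $x$ and smooth
in the $m$ variables $u$. Given a current estimate $u(\cdot)$, regress
$Y-u(X)$ on products of $(1,X)$ with piecewise polynomials in $u(X)$. By
\eqref{eq:idea}, this removes a fixed fraction of the squared error. The
inequalities hold at each point, so the law of $X$ plays no role.

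\subsection{The three phases}

\paragraph{Phase 1: a list of coarse partitions.}
The argument needs cells whose base points lie in one patch. The Voronoi
cells of a net of $\M$ would serve. They are defined by boundedly many
affine functions, each of which is approximated on the sample by a signed
sum of boundedly many sample points. We list all such sums.

\paragraph{Phase 2: refinement.}
On each cell we repeat the regression for $O(\log n)$ rounds. Near a
singularity a response has several preimages, and the correction has to
vanish on all of their fibers. We construct a rational function of $x$ with
this property, whose denominator is bounded above and below. Multiplication
by that denominator preserves \eqref{eq:idea}, so polynomial features of
bounded degree suffice.

\paragraph{Phase 3: selection.}
A validation sample chooses among the resulting predictors.

\section{Assumptions and main results}\label{sec:theory}

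\subsection{Assumptions}

Fix $m\ge1$, $s>1$, $0<c<1$, $L\ge5$ and a nondecreasing modulus $\omega$
with $\omega(0+)=0$. The parameter $\ell\in(0,1]$ is the length on which the
link varies.

\begin{description}[leftmargin=0pt]
\item[(H1) Geometry.]
$\M\subset\R^D$, $D>m$, is compact, without boundary, and of reach at least
one. For $q\in\M$, let the columns of $E_q$ be an orthonormal basis of
$T_q\M$. There is a chart $\gamma_q(v)=q+E_qv+g_q(v)$ on $B_m(1/5)$ that
covers the points of $\M$ within distance $1/5$ of $q$. Here $g_q$ is normal
to $T_q\M$, $g_q(0)=0$, $Dg_q(0)=0$ and $\|g_q\|_{C^{s+1}}\le L$.

\item[(H2) Observations.]
The observations are i.i.d., $\dist(X,\M)\le c$ almost surely, and
$\E[e^{\langle v,Y-F(X)\rangle}\mid X]\le e^{L^2|v|^2/2}$ for all
$v\in\R^p$.

\item[(H3) Link.]
The maps $\varphi_q(v)=f(\gamma_q(\ell v))-f(q)$ on $B_m(1/5)$ have $C^s$
norm at most $L$, and one of the following holds.
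\begin{enumerate}[(a)]
\item \emph{Full rank.} $\sigma_m(D\varphi_q(0))\ge1/L$ for $q\in\supp Q$.
\item \emph{Isolated rank loss.} $s=2$, the set $\Sigma$ where $Df$ has rank
below $m$ is $\ell/L$-separated, and
\[
\sigma_m(D\varphi_q(0))\ge L^{-1}\min\{1,\dist(q,\Sigma)/\ell\},
\qquad q\in\M.
\]
For $q\in\Sigma$, the nonzero singular values of $J=D\varphi_q(0)$ are at
least $1/L$, and $\|D\varphi_q(v)-J-B[v,\cdot]\|\le|v|\,\omega(|v|)$ for a
symmetric bilinear map $B$.
\item \emph{Finite order.} $\ell=1$ and $s=r\nu$ for integers $r\ge1$,
$\nu\ge2$. For all $q\in\M$ and $y\in\R^p$ there are $v_1,\dots,v_r\in\R^m$
with
\begin{equation}\label{eq:order}
|\varphi_q(v)-y|\ge L^{-1}\prod_{i=1}^r|v-v_i|,\qquad |v|\le1/L.
\end{equation}
\end{enumerate}

\item[(H4) Unit scale.]
$\ell=1$, $\M\subset B_D(L)$, $\vol(\M)\le L$ and $|f|\le L$.
\end{description}

Appendix~\ref{app:generic} shows that a generic smooth link with $p\ge m$
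satisfies \eqref{eq:order} for some $r$ and $L$.

\paragraph{Conventions.}
The letter $C$ denotes constants that depend only on $m,s,c,L,\omega$, and
in case (c) also on $p$. The symbol $C_*$ stands for a quantity bounded by
$Cp^C$ in case (a), by $C(p\log n)^C$ in case (b), and by $C$ in case (c).
Neither depends on $D$, $\ell$ or the law of $X$.

\subsection{Choice of scales}

Small constants $\rho\le\rho_1/2$ and $\kappa$, with the same dependence as
$C$, are fixed in Appendix~\ref{app:phase2}. There are
$t_*=\lceil\kappa^{-1}\log n\rceil$ rounds. Round $t$ uses two fresh blocks
of
\[
n_t=\bigl\lfloor n/\{16(t_*-t+1)^2\}\bigr\rfloor
\]
observations. Together these use at most a quarter of the sample. Phase~1,
the final fit of Phase~2 and Phase~3 each use another quarter.

\begin{definition}
A \emph{localizer} is a partition $\cC_1,\dots,\cC_N$ of $\R^D$, $N\le n$,
with centers $(x_a,y_a)$ such that $|x-x_a|\le2L$ and $|F(x)-y_a|\le L$ at
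all tube points $x\in\cC_a$. Given points $q_a\in\supp Q$ with
$|q_a-x_a|\le2L$, put
\[
\mu_a=\PP\{X\in\cC_a\},\qquad
\pi_a=\PP\{X\in\cC_a,\ |Q-q_a|>\rho\ell\},\qquad \bar n=n/N.
\]
The \emph{defect} is the infimum of $\sum_a\pi_a$ over the points $q_a$.
\end{definition}

The estimator does not know the $q_a$. Under (H4), all centers can be zero.

\subsection{The estimator used in the theorem}

\paragraph{The regression step.}
For features $\phi$, responses $Z_i$ and a penalty matrix $\Lambda$ that is
zero or positive definite, put $\phi_i=\phi(X_i)$ and
\begin{equation}\label{eq:FW}
\widehat V(x)=\bigl(1-\phi(x)^\T G_x^\dagger\phi(x)\bigr)
\sum_iZ_i\,\phi_i^\T G_x^\dagger\phi(x),\qquad
G_x=\Lambda+\phi(x)\phi(x)^\T+\sum_i\phi_i\phi_i^\T.
\end{equation}

\paragraph{Phase 1.}
Put $\bar x=(1,x)/(3L)$ and $\delta_0=(1-c)\rho^2/4$. For large constants
$N$ and $K$, list all $N$-tuples $(\tilde\theta_a)$ whose entries are sums
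of at most $K$ vectors $\pm\delta_0\bar X_i$. Each tuple defines a
localizer, in which $x$ belongs to the first cell minimizing
$\langle\tilde\theta_a,\bar x\rangle$. If $c\le c_0$, for a small constant
$c_0$ independent of $c$, use only one localizer: the Voronoi partition of
a maximal $\rho/2$-separated subset of the predictors.

\paragraph{Phase 2.}
Fix a cell and subtract its centers from the data. All features and
responses are multiplied by the indicator of the cell. A routine uses a
$k\times p$ matrix $A$, the cube $\cK=[-L\|A\|,L\|A\|]^k$, a linear map
$\bA$ on $\R^p$ and a convex state space $\cZ$. Starting from $z_0=0$, round
$t$ fits $\widehat V_t$ to the residuals $\bA Y_i-z_{t-1}(X_i)$ on its first
block, with features evaluated at $(x,z_{t-1}(x))$. It then sets
\[
z_t=\clip(z_{t-1}+\widehat V_t),
\]
where $\clip$ is the projection onto $\cZ$.

In the \emph{linear routine}, $k=m$, the entries of $A$ are independent
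$N(0,1/k)$, $\bA=A$, and the state is $z=u\in\cZ=\cK$. Let
$j_*=\lceil(2s+m)^{-1}\log_2\bar n\rceil$. For each dyadic subcube $I$ of
$\cK$ of level $j\le j_*$, the features are the products of
$\mathbf 1_I(u)$, an entry of $(1,x)$, and a monomial of degree less than
$s$ in the coordinates that map $I$ to the unit cube. The penalty is
diagonal, and on level $j$ it equals
\begin{equation}\label{eq:penalty}
\lambda_j=
\begin{cases}
\beta_j^{-2}&\text{if }D2^{jm}\le\beta_j\sqrt{\bar n},\\
\sqrt{\bar n}/\beta_j&\text{otherwise},
\end{cases}
\qquad \beta_0=\ell^{-1},\quad\beta_j=2^{j(m/2-s)}\ (j\ge1).
\end{equation}
The output is the fit \eqref{eq:FW}, with $\Lambda=0$, of $Y$ on the
piecewise monomials of level $j_*$ in $z_{t_*}(X)$, projected onto $B_p(L)$.

The \emph{polynomial routine} has two versions.
\begin{itemize}
\item In case (b), $k=\lceil C\log\log n\rceil$, $A$ is Gaussian as above,
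$\bA y=(y,Ay)$ and $z=(y,u)\in\cZ=B_p(L)\times\cK$. The features are the
monomials of degree at most $2m+2$ in $x$ and at most $4$ in $z$.
\item In case (c), $\bA=A=I_p$ and $z=u\in\cZ=\cK$. The features are the
monomials of degree at most $C$ in $(x,z)$.
\end{itemize}
A separate fit, with $\Lambda=0$, is made on $\{u\in I\}$ for each dyadic
cube $I\subset\cK$ of level at most $C\log(pn)$. Each partition $\cP$ into
such cubes gives a candidate for $z_t$. The second block selects one by the
rule of Lemma~\ref{lem:select}, with $\delta=\kappa$ and weights
$|\cP|\log4$. The output is the first $p$ coordinates of $z_{t_*}$,
projected onto $B_p(L)$.

We use the linear routine in case (a), both routines in case (b), and the
polynomial routine in case (c). Each is run $\lceil\log_2n\rceil$ times on
every cell of every localizer, with fresh draws of $A$.

\paragraph{Phase 3.}
Choose a localizer, and one run on each of its cells, so as to minimize the
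squared error on the last quarter of the sample. The result is
$\widehat F$.

\subsection{Results}

In the three propositions, $n$ exceeds a constant $C$.

\begin{proposition}[Phase 1: localization]\label{prop:one}
Under (H1), (H2) and (H4), the list has at most $n^C$ localizers, each with
at most $C$ cells. The smallest defect has expectation at most
$C\log n/n$.
\end{proposition}

In case (b), call a cell \emph{singular} if
$\dist(q_a,\Sigma)\le\rho_1\ell/2$.

\begin{proposition}[Phase 2: refinement on a cell]\label{prop:two}
Assume (H1)--(H3) and fix a localizer. On each cell, one of the prescribed
routines has the following property. With probability at least $1/2$ over
$A$, its output $\widehat F_a$ satisfies
\[
\E\bigl[|\widehat F_a(X)-F(X)|^2\mathbf 1_{\cC_a}(X)\bigm|A\bigr]
\le C_*\mathcal E_a,\qquad
\mathcal E_a=(\mu_a+N^{-1})\varepsilon_a^2+\ell^{-4}\pi_a,
\]
where
\[
\varepsilon_a^2=
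\begin{cases}
\Psi(\bar n,D)+\min\{D/\bar n,\ \ell^{-1}\bar n^{-1/2}\}
 &\text{in (a), and on nonsingular cells in (b)},\\
(D^{2m+2}/\bar n)^{4/(m+4)}&\text{on singular cells in (b)},\\
D^C\,\bar n^{-2\nu/(2\nu+m)}&\text{in (c)}.
\end{cases}
\]
\end{proposition}

\begin{proposition}[Phase 3: selection]\label{prop:three}
Assume (H1)--(H3) and fix a list of at most $n^C$ localizers with $N$ cells
each. For every localizer in the list,
\[
\E|\widehat F(X)-F(X)|^2\le C_*\sum_a\mathcal E_a+CN\log n/n.
\]
\end{proposition}

\begin{theorem}[Learning under an arbitrary design]\label{thm:main}
Under (H1)--(H4), for all $n\ge3$,
\[
\E|\widehat F(X)-F(X)|^2\le
\begin{cases}
Cp^C\,\Psi(n,D)&\text{in case (a)},\\
C(p\log n)^C\,(D^{2m+2}/n)^{4/(m+4)}&\text{in case (b)},\\
CD^C\,n^{-2s/(2s+rm)}&\text{in case (c)}.
\end{cases}
\]
The estimator can be constructed and evaluated in $(nDp)^C$ arithmetic
operations. If $c\le c_0$, then $n(Dp\log n)^C$ operations suffice.
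\end{theorem}

The next result uses the notation of \citet{WM}. There $\sigma_N$, of order
$D^{-1/2}$ times the reach, is the spread in one normal direction,
$\sigma_{f,+}$ bounds $\|Df\|$, $\varepsilon_0$ is the resolution margin,
$n_0$ is the sample threshold and $\tau$ is the confidence exponent.

\begin{corollary}[The scaling of Wu and Maggioni]\label{cor:WM}
Assume (A1)--(A5) of \citet{WM}, with $\varepsilon_0$ below a constant that
depends only on their fixed model parameters. Let $n\ge\max\{2n_0,C\}$ and
$\mathsf v=\vol(\M)/\sigma_N^m$. Run their Phase~1 on half of the sample,
and our Phases~2 and~3 with $s=2$ on the other half, assumed i.i.d. With
probability at least $1-Cn^{-\tau-2}$ over the first half, the conditional
risk in units of $(\sigma_{f,+}\sigma_N)^2$ is at most
\[
C(p\log n)^C\,(D^7\mathsf v/n)^{4/(m+4)}.
\]
If $Df$ has full rank everywhere, it is at most
$Cp^C\{\Psi(n/\mathsf v,D)+(D+\log n)\mathsf v/n\}$.
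\end{corollary}

For fixed $p$, the leading term in \citet[Appendices~A.6 and~A.7]{WM} is
$(D^{12}\mathsf v\log^2n/n)^{4/(m+4)}$. For full-rank links the corollary
replaces $D^{12}\log^2n$ by $D^{(4-m)_+/4}$, apart from a factor $\log D$
when $m=4$.

\subsection{How the results fit together}

Proposition~\ref{prop:one} supplies a localizer whose defect is negligible.
Proposition~\ref{prop:two} bounds the error on each of its cells, and
Proposition~\ref{prop:three} shows that not knowing the right localizer
costs only $\log n/n$. Corollary~\ref{cor:WM} replaces only the first step.

\paragraph{Dimension dependence.}
Level $j$ of the linear routine has about $D2^{jm}$ coefficients, of total
norm about $\beta_j$. Estimating them costs the smaller of $D2^{jm}/n$ and
$\beta_j/\sqrt n$. The sum over levels is $\Psi(n,D)$, and
Proposition~\ref{prop:lower} shows that its power of $D$ is unavoidable.

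\section{Discussion}\label{sec:disc}

Efficient prediction in the Manifold-Index Model does not require the
geometry to be recoverable. It is enough that the fibers are affine and
that the link has singularities of controlled order.

Several limitations remain. For thick tubes, the exponent of $n$ in the
running time depends on $m$, $c$ and the regularity bounds, and it is
large. The cost is nearly linear in $n$ once a single localizer is
available. We have not optimized the power of $p$, and we do not claim that
the exponent in case (c), or the power of $D$ in case (b), is optimal.
Finally, when $\ell$ shrinks with $D$ we still rely on the initialization
of \citet{WM}. Whether unbounded noise can be allowed in that regime
remains open.

\appendix
\section{Proof of Theorem~\ref{thm:main}}\label{app:proof}

\subsection{Tools}

For $q,q'\in\M$ and $\zeta$ normal at $q$, the reach gives
$|\langle\zeta,q'-q\rangle|\le|\zeta||q'-q|^2/2$
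\citep[Theorem~4.8]{Federer}. Hence $|D^2g_q(0)[a,a]|\le|a|^2$, and every
tube point $x$ satisfies
\begin{equation}\label{eq:growth}
(1-c)|q'-\Pi_\M x|^2\le|x-q'|^2-|x-\Pi_\M x|^2\le(1+c)|q'-\Pi_\M x|^2.
\end{equation}
Put $\alpha=\min\{s-1,1\}$.

\begin{lemma}[Equation of a fiber]\label{lem:chart}
Let $q\in\M\cap B_D(2L+1)$ and $0<\varrho\le(1-c)/10$. There is a map
\[
H(w;x)=H(0;x)+S(x)w+R(w;x)\in\R^m,\qquad w\in B_m(2),
\]
whose three terms are affine in $x$, with the following properties.
\begin{enumerate}[(i),itemsep=0pt]
\item The coefficients of $H(0;\cdot)$ and $S$ have norm at most
$C/(\varrho\ell)$ and $C$. Those of $R$ have $C^s$ norm at most
$C\varrho^\alpha$ in $w$, and vanish at $0$ with their first derivatives.
\item If $x$ is a tube point with $|\Pi_\M x-q|\le\varrho\ell$, then
$\Pi_\M x=\gamma_q(\varrho\ell W)$ with $|W|\le1$ and $H(W;x)=0$. Moreover,
$S(x)$ is symmetric with spectrum in $[(1-c)/2,2]$.
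\end{enumerate}
\end{lemma}

\begin{proof}
With $v=\varrho\ell w$, define
\[
\varrho\ell\,H(w;x)=D\gamma_q(v)^\T(\gamma_q(v)-x)
=E_q^\T(q-x)+v+Dg_q(v)^\T(q-x+g_q(v)).
\]
The coefficients on the right have bounded $C^s$ norm in $v$. Subtracting
their first-order expansion and rescaling gives (i), with
$S(x)=I+\langle D^2g_q(0),q-x\rangle$. In (ii), $x-\Pi_\M x$ is normal to
$\M$, and $|q-x|\le c+\varrho$.
\end{proof}

\begin{lemma}[The Forster--Warmuth bound with a penalty]\label{lem:FW}
Let $(X_i,Z_i)$, $i\le n+1$, be i.i.d., with $\E[Z\mid X]=G(X)$ and
$\E[|Z|^2\mid X]\le v$. Let $\widehat V$ be the fit \eqref{eq:FW} on the
first $n$ pairs. Put $K_{ij}=\phi_i^\T G_{X_{n+1}}^\dagger\phi_j$ for
$i,j\le n+1$. For every matrix $\Theta$,
\[
\E|\widehat V(X)-G(X)|^2\le\E|\Theta\phi(X)-G(X)|^2
+\frac{\tr(\Theta\Lambda\Theta^\T)+2v\,\E\tr K}{n+1}.
\]
The trace of $K$ is at most the number of features. If $\Lambda$ is diagonal
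and positive, and $\phi'$ is obtained from $\phi$ by setting $P_0$ features
to zero, then $\tr K\le P_0+\sum_i|\Lambda^{-1/2}\phi_i'|^2$.
\end{lemma}

\begin{proof}
Put $h_i=K_{ii}\in[0,1]$. The vectors $\widetilde Z_i=\sum_jK_{ij}Z_j$ are
the penalized least squares fitted values on all $n+1$ pairs, so
\[
\sum_i|Z_i-\widetilde Z_i|^2\le
\sum_i|Z_i-\Theta\phi_i|^2+\tr(\Theta\Lambda\Theta^\T).
\]
The prediction of $Z_i$ from the other pairs is
$(1-h_i)(\widetilde Z_i-h_iZ_i)$. Its error is
$(1-h_i)(Z_i-\widetilde Z_i)+h_i(2-h_i)Z_i$. Since
$(1-h_i)^2+h_i(2-h_i)=1$, Cauchy--Schwarz bounds the squared error by
$|Z_i-\widetilde Z_i|^2+2h_i|Z_i|^2$. Average over $i$, use exchangeability,
and subtract $\E|Z-G(X)|^2$.

The first trace bound holds because $0\preceq K\preceq I$. For the second,
$K=M(I+M)^{-1}$ with $M_{ij}=\phi_i^\T\Lambda^{-1}\phi_j$. The matrix $M$
exceeds its analogue $M'$ for $\phi'$ by a matrix of rank at most $P_0$. By
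Weyl's inequality, the $(P_0+i)$th eigenvalue of $K$ is at most the $i$th
eigenvalue of $M'$.
\end{proof}

\begin{lemma}[Penalized selection]\label{lem:select}
Let the noise in $n$ i.i.d.\ pairs $(X_i,Z_i)$ with regression function $G$
be conditionally sub-Gaussian with parameter $\sigma$. Let $(G_\iota)$ be a
fixed finite family with $|G_\iota-G|\le B$, and let
$\sum_\iota e^{-\varpi_\iota}\le1$. For $0<\delta\le1/2$, put
$\tau=(2\sigma^2+B^2)/\delta$, and let $\hat\iota$ minimize
$\sum_i|Z_i-G_\iota(X_i)|^2+\tau\varpi_\iota$. With
$\mathcal R_\iota=\E|G_\iota(X)-G(X)|^2$,
\[
(1-\delta)\,\E\mathcal R_{\hat\iota}\le
\min_\iota\{\mathcal R_\iota+\tau\varpi_\iota/n\}.
\]
\end{lemma}

\begin{proof}
Let $\xi_\iota=|Z-G_\iota(X)|^2-|Z-G(X)|^2$. Then
$\E[e^{-\xi_\iota/\tau}\mid X]\le e^{-a}$ with
$a=(1-2\sigma^2/\tau)|G_\iota-G|^2/\tau$. Since
$e^{-a}\le1-a(1-B^2/\tau)$, we get
$\E e^{-\xi_\iota/\tau}\le e^{-(1-\delta)\mathcal R_\iota/\tau}$. Therefore
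\[
\E\sum_\iota\exp\Bigl\{\Bigl((1-\delta)n\mathcal R_\iota
-\sum_i\xi_{\iota,i}\Bigr)\Big/\tau-\varpi_\iota\Bigr\}\le1.
\]
Keep the term $\hat\iota$, apply Jensen's inequality, and use the
minimizing property.
\end{proof}

We also use two known results. First, let $A$ be $k\times p$ with
independent $N(0,1/k)$ entries, and let $\mathcal S\subset\R^p$ be bounded
and symmetric, with Gaussian width $\mathrm w(\mathcal S)$. By
\citet[Theorem~1.4]{LMPV}, with probability at least $1-e^{-t^2}$,
\begin{equation}\label{eq:dev}
\sup_{y\in\mathcal S}\bigl||Ay|-|y|\bigr|\le
Ck^{-1/2}\Bigl(\mathrm w(\mathcal S)+t\sup_{y\in\mathcal S}|y|\Bigr).
\end{equation}
By Dudley's inequality, the image of $B_m(1)\times B_m(1)$ under a map with
$\alpha$-H\"older norm $M$ has width at most $CM$.

Second, let $s$ be an integer, let $g$ be $C^s$ on a ball, and let
$w_1,\dots,w_s$ lie in that ball. The Kergin interpolant
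\[
\tilde g(w)=\sum_{j=0}^{s-1}\int
D^jg\Bigl(\sum_{i=1}^{j+1}\tau_iw_i\Bigr)[w-w_1,\dots,w-w_j]\,d\tau,
\]
where $\tau$ ranges over the standard $j$-simplex of mass $1/j!$, satisfies
\citep{Kergin,Micchelli}
\begin{equation}\label{eq:kergin}
|g(w)-\tilde g(w)|\le\Lip(D^{s-1}g)\prod_{i=1}^s|w-w_i|.
\end{equation}

\subsection{Phase 1: proof of Proposition~\ref{prop:one}}

Let $(q_a)$ be a maximal $\sqrt{\delta_0}$-separated subset of $\supp Q$. By
(H1) and (H4) it has boundedly many points, and we repeat points to obtain
exactly $N$. Write
$|q_a|^2-2\langle q_a,x\rangle=\langle\theta_a,\bar x\rangle$. Then
$|\theta_a|\le C$, and $|\bar x|\le1$ on the tube.

Start from $\tilde\theta_a=0$. While some sample point has
$|\langle\theta_a-\tilde\theta_a,\bar X_i\rangle|>\delta_0$, add
$\pm\delta_0\bar X_i$ to $\tilde\theta_a$, with the sign of this inner
product. Each step lowers $|\theta_a-\tilde\theta_a|^2$ by at least
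$\delta_0^2$, so there are at most $K=C\delta_0^{-2}$ steps. Hence, for one
listed tuple, the set
\[
\mathcal B=\{x:\ \max_a|\langle\theta_a-\tilde\theta_a,\bar x\rangle|>\delta_0\}
\]
contains no sample point. For fixed indices and signs, $\mathcal B$ depends
on at most $KN$ observations. The probability that it has mass above $t$ and
misses the others is at most $\exp\{-t(\lfloor n/4\rfloor-KN)\}$. A union
bound over the $n^C$ choices, followed by integration in $t$, gives
$\E\,\PP_X(\mathcal B)\le C\log n/n$. If $X\in\cC_a\setminus\mathcal B$,
compare $q_a$ with a net point nearest to $Q$. By \eqref{eq:growth},
$(1-c)|Q-q_a|^2\le(1+c)\delta_0+2\delta_0$, so $|Q-q_a|\le\rho$.

For thin tubes, take the value of $\rho$ that belongs to $c=1/2$, and put
$c_0=\rho/10$. The base points $q_a$ of the Voronoi centers are
$0.3\rho$-separated, so $N\le C$. If $Q$ is within $\rho/10$ of a sampled
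base point, then $X$ is within $0.8\rho$ of its center, and
$|Q-q_a|\le\rho$. Partition $\M$ into $C$ sets of diameter at most
$\rho/10$. Since $\mu(1-\mu)^j\le1/j$, the sets with no sampled base point
have expected mass at most $C/n$. \qed

\subsection{Phase 2: proof of Proposition~\ref{prop:two}}\label{app:phase2}

Fix a cell, with centers at the origin, and write
$\|G\|_a^2=\E[|G(X)|^2\mathbf 1_{\cC_a}(X)]$. Call a tube point
$x\in\cC_a$ \emph{good} if $|\Pi_\M x-q_a|\le\rho\ell$. If there is no good
point, then $\pi_a=\mu_a$ and the claim is trivial. Otherwise
$|f(q_a)|\le C$. The target $U=\bA F$ takes values in $\cZ$, so clipping
does not increase the error. We condition on $A$ in events on which
$\|A\|\le C\sqrt p$. The residuals then have conditional second moment at
most $C_*$.

\subsubsection{Contraction over successive rounds}

Call $V(x,z)$ an \emph{$\epsilon$-corrector} if two conditions hold for all
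$z\in\cZ$. First, $|V|\le C_*\ell^{-2}$ at tube points of the cell. Second,
at good points $V$ is within $C_*\epsilon$ of a vector $V_0$ with
\begin{equation}\label{eq:cone}
\langle U(x)-z,V_0\rangle\ge C_1^{-1}|U(x)-z|^2,\qquad
|V_0|\le C_1|U(x)-z|.
\end{equation}
Here $C_1\ge1$ is a constant of type $C$, supplied by the constructions
below. Put $\kappa=C_1^{-4}/4$. Expanding the square gives
$|U-z-C_1^{-3}V_0|^2\le(1-4\kappa)|U-z|^2$. Hence, for every function
$z(\cdot)$ with values in $\cZ$,
\begin{equation}\label{eq:gain}
\|U-z-C_1^{-3}V(\cdot,z(\cdot))\|_a^2\le(1-2\kappa)\|U-z\|_a^2
+C_*(\mu_a\epsilon^2+\ell^{-4}\pi_a).
\end{equation}
Let $e_t=\E\|U-z_t\|_a^2$. In each case we prove
\begin{equation}\label{eq:rec}
e_t\le(1-\kappa)e_{t-1}+C_*(n/n_t)\mathcal E_a.
\end{equation}
Since $e_0\le C_*\mu_a$ and $\varepsilon_a^2\ge1/(Cn)$, iteration gives
\begin{equation}\label{eq:final}
e_{t_*}\le C_*\mu_a/n+C_*\mathcal E_a\sum_{i\ge1}i^2(1-\kappa)^{i-1}
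\le C_*\mathcal E_a.
\end{equation}

For the polynomial routine, let $P$ be the number of features on a cube.
Suppose there are an admissible partition $\cP$ and an
$\varepsilon_a$-corrector that lies in the span of the features on each
cube, with
\begin{equation}\label{eq:budget}
P\,|\cP|\le C_*\bar n\,\varepsilon_a^2.
\end{equation}
Condition on the earlier rounds, apply Lemma~\ref{lem:FW} on each cube of
$\cP$, and sum. The candidate defined by $\cP$ has expected error at most
the right side of \eqref{eq:gain} plus $C_*P|\cP|/n_t$. A dyadic partition
has a prefix code with one bit for each node of its tree, so
$\sum_\cP4^{-|\cP|}\le1$. Lemma~\ref{lem:select} and
$1-2\kappa\le(1-\kappa)^2$ now give \eqref{eq:rec}. Since $F$ is a component
of $U$, \eqref{eq:final} proves the proposition for this routine.

\subsubsection{Cells of full rank}

Put $\varphi=\varphi_{q_a}$ and $J=D\varphi(0)$. Then $\sigma_m(J)\ge1/L$ in
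case (a). On a nonsingular cell in case (b), $\sigma_m(J)\ge\rho_1/(2L)$,
and $\rho_1$ is fixed before $\rho$. Write
$\varphi(\rho w)=\rho(Jw+e(w))$, so that $e(0)=0$ and
$\|e\|_{C^s}\le C\rho^\alpha$ on $B_m(2)$.

\paragraph{The corrector.}
The matrix $AJ$ is an $m\times m$ Gaussian matrix times $(J^\T J)^{1/2}$.
Apply \eqref{eq:dev} to the unit sphere and to
$\{De(w)v:|w|\le2,|v|\le1\}$. With probability at least $1/2$,
\[
\|A\|\le C\sqrt p,\qquad\|AJ\|+\|(AJ)^{-1}\|\le C,\qquad
\sup_{|w|\le2}\|A\,De(w)\|\le C\rho^\alpha,
\]
with $C$ independent of $\rho$. Fix a smooth cutoff $\chi$, equal to one on
$B_m(1)$ and supported inside $B_m(2)$. Take $H$ from Lemma~\ref{lem:chart}
at $q_a$ with $\varrho=\rho$, and define on all of $\R^m$
\[
\psi(w)=w+\chi(w)(AJ)^{-1}Ae(w),\qquad
\bar H(w;x)=H(0;x)+S(x)w+\chi(w)R(w;x).
\]
We have $\|D\psi-I\|+\|\partial_w\bar H-S\|\le C\rho^\alpha$. For small
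$\rho$, $\psi$ is a diffeomorphism of $\R^m$. Put
\[
T=(\rho AJ)^{-1},\qquad w(u)=\psi^{-1}\bigl(T(u-Af(q_a))\bigr),\qquad
V_0(x,u)=-T^\T\bar H(w(u);x).
\]
At a good point, $w(U(x))=W$ and $\bar H(W;x)=0$. With $\xi=W-w(u)$,
\[
T(U(x)-u)=\xi+O(\rho^\alpha|\xi|),\qquad
-\bar H(w(u);x)=S(x)\xi+O(\rho^\alpha|\xi|).
\]
Since $S(x)\succeq(1-c)I/2$, fixing $\rho$ small gives \eqref{eq:cone}.

\paragraph{Expansion over levels.}
The $C^s$ norm of $\psi-\mathrm{id}$ is at most $C\sqrt p$, so that of
$w(\cdot)$ on $\cK$ is at most $Cp^C$. Write $V_0(x,u)=M(u)(1,x)$. By
Lemma~\ref{lem:chart}, $M$ is a constant of norm at most $C/\ell$ plus a
function of $C^s$ norm at most $C_*$. It has $m$ rows, so these bounds also
hold in Frobenius norm.

Let $M_j$ be the piecewise Taylor polynomial of $M$ on the cubes of level
$j$. Then $\|M-M_j\|_F\le C_*2^{-js}$, so $M_{j_*}(u)(1,x)$ is a
$2^{-j_*s}$-corrector. Expand
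$M_{j_*}=M_0+\sum_{j=1}^{j_*}(M_j-M_{j-1})$. On each of the $2^{jm}$ cubes
of level $j$, the $j$th difference is a polynomial bounded by
$C_*2^{-js}$. By equivalence of norms, its rescaled coefficients obey the
same bound. The coefficients $\Theta_j$ of level $j$ thus satisfy
$\|\Theta_j\|_F\le C_*\beta_j$.

\paragraph{The statistical error.}
The feature vector of each level has bounded norm and vanishes outside the
cell. Apply Lemma~\ref{lem:FW}, counting in $P_0$ the levels in the first
line of \eqref{eq:penalty}. Such a level contributes at most $C_*D2^{jm}$ to
the numerator. Any other level contributes at most
\[
C_*(\lambda_j\beta_j^2+n\mu_a/\lambda_j)
=C_*\,n(N^{-1}+\mu_a)\beta_j/\sqrt{\bar n}.
\]
The last term in Lemma~\ref{lem:FW} is therefore at most
\[
C_*\frac n{n_t}(\mu_a+N^{-1})\sum_{j=0}^{j_*}
\min\Bigl\{\frac{D2^{jm}}{\bar n},\frac{\beta_j}{\sqrt{\bar n}}\Bigr\}.
\]
We claim that
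\begin{equation}\label{eq:sum}
\sum_{j=0}^{j_*}\min\Bigl\{\frac{D2^{jm}}{\bar n},
\frac{2^{j(m/2-s)}}{\sqrt{\bar n}}\Bigr\}\le C\Psi(\bar n,D).
\end{equation}
If $2s<m$, the second entries increase geometrically up to
$C\bar n^{-2s/(2s+m)}$. If $2s>m$ and $D\ge\sqrt{\bar n}$, they sum to
$C\bar n^{-1/2}$. If $2s>m$ and $D<\sqrt{\bar n}$, the terms decrease
geometrically on both sides of $2^{j(s+m/2)}=\sqrt{\bar n}/D$, where both
entries equal $\Psi(\bar n,D)$. If $2s=m$, the second entry
$\bar n^{-1/2}$ is the smaller one on at most $C\log(2D_{\bar n})$ levels,
and the other terms sum to $C\bar n^{-1/2}$. This proves \eqref{eq:sum}, and
with \eqref{eq:gain} it gives \eqref{eq:rec}.

\paragraph{The final fit.}
The function $\bar f(u)=f(q_a)+\chi(w(u))\varphi(\rho w(u))$ has $C^s$ norm
at most $C_*$, and $F=\bar f(U)$ at good points. Apply Lemma~\ref{lem:FW}
to its piecewise Taylor polynomial of level $j_*$. The risk on the cell is
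at most $C_*(e_{t_*}+\mu_a2^{-2j_*s}+\pi_a+2^{j_*m}/n)$, which is at most
$C_*\mathcal E_a$ by \eqref{eq:final}.

\subsubsection{Cells near an isolated rank loss}

Put $b=(D^{2m+2}/\bar n)^{1/(m+4)}$, so that $\varepsilon_a=b^2$ and
$b\ge1/n$. We may assume $b\le1$, since the output is bounded. By
\eqref{eq:budget}, it suffices to find a piecewise polynomial
$b^2$-corrector on $C_*b^{-m}$ cubes.

Choose $q_0\in\Sigma$ within $\rho_1\ell/2$ of $q_a$. Apply
Lemma~\ref{lem:chart} at $q_0$ with $\varrho=\rho_1$; part (ii) holds at all
good points. Until $\rho_1$ is fixed, $C$ does not depend on it, although
$C_*$ and the constant in $k$ may.

\paragraph{Normal form.}
Write $\varphi(v)=\varphi_{q_0}(v)=Jv+\frac12B[v,v]+e^\circ(v)$, and note
that $\|B\|\le L$. By (H3b), $\sigma_m(D\varphi(v))\ge|v|/L$ for small $v$.
For $a\in\ker J$ and any $a'$, apply $D\varphi(tw)$ to $a+ta'$, divide by
$t$, and let $t\to0$. This gives
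\begin{equation}\label{eq:opening}
|Ja'+B[w,a]|\ge|w||a|/L.
\end{equation}
Apply \eqref{eq:dev} to the unit sphere of $\R^p$, to the unit sphere of the
span of the values of $J$ and $B$, and to the sets
\[
\{(\rho_1\varsigma)^{-1}De^\circ(\rho_1\varsigma w)v:\ |w|,|v|\le1\},
\qquad\varsigma\in[1/n,2]\text{ a power of two}.
\]
The latter sets have bounded width and radius at most $\omega(2\rho_1)$.
There are $O(\log n)$ sets in all. If the constant in $k$ is large, then
with probability at least $1/2$ we have $\|A\|\le C\sqrt p$, the singular
values of $A$ on the span lie in $[1/2,2]$, and
\[
\rho_1^{-1}\|A\,De^\circ(\rho_1w)\|\le
2(\rho_1+\omega(2\rho_1))\max\{|w|,b\},\qquad|w|\le2.
\]
Let $P_J$ project onto the range of $AJ$, and put
\[
T=\rho_1^{-1}P_J+\rho_1^{-2}P_J^\perp,\qquad
\psi(w)=TA\varphi(\rho_1w),\qquad
\psi_0(w)=AJw+\tfrac12P_J^\perp AB[w,w].
\]
By \eqref{eq:opening}, $|P_J^\perp AB[w,a]|\ge|w||a|/(2L)$ for
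$a\in\ker J$. Also $|AJa|\ge|a|/(2L)$ for $a\perp\ker J$. For a unit vector,
use the second bound if its component orthogonal to $\ker J$ exceeds
$1/(16L^2)$, and the first bound otherwise. This gives
\begin{equation}\label{eq:lambda}
\sigma_m(D\psi_0(w))\ge\lambda|w|\quad\text{on }B_m(2),\qquad
\lambda=1/(64L^3).
\end{equation}

Let $\bT=\operatorname{diag}(I_p,T)$ and $U_0=\bA f(q_0)$. At good points,
$\bT(U-U_0)=\Phi(W)$, where
\[
\Phi(w)=(\varphi(\rho_1w),\psi(w))=\Phi_0(w)+e(w),\qquad
\Phi_0(w)=(\rho_1Jw,\psi_0(w)).
\]
Collect the two remainders in $\Xi(w)=(e(w),R(w;x))$. For tube points $x$ of
the cell and $|w|\le2$,
\begin{equation}\label{eq:Xi}
\Xi(0)=0,\qquad\|D\Xi(w)\|\le\eta\max\{|w|,b\},\qquad\Lip(D\Xi)\le C_*,
\end{equation}
where $\eta=C(\rho_1+\omega(2\rho_1))$. We take $\eta\le\lambda/16$. Because
$\psi_0$ is quadratic,
$\psi_0(w)-\psi_0(w')=D\psi_0(\frac{w+w'}2)(w-w')$. Hence
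\begin{equation}\label{eq:twopoint}
|\psi(w)-\psi(w')|\ge|w-w'|
\Bigl(\frac\lambda2|w+w'|-\eta\max\{|w|,|w'|,b\}\Bigr).
\end{equation}
So the preimages of a value are concentrated near two opposite points.

\paragraph{The partition.}
For $u\in\cK$ put $\xi=T(u-Af(q_0))$. Given a dyadic cube, let $\xi_*$
correspond to its center, and let $h$ be $\rho_1^{-2}$ times its diameter.
Then $|\xi-\xi_*|\le h$ on the cube. Let $w_1$ minimize
$E(w)=|\psi(w)-\xi_*|$ over $B_m(1)$, and put $d=|w_1|$. Starting from
$\cK$, subdivide cubes until
\begin{equation}\label{eq:stop}
h\le\max\{E(w_1)/2,\ bd,\ b^2\}.
\end{equation}
This stops by level $C\log(pn)$.

A subdivided cube has $h>b^2$, and its $\xi_*$ lies within $2h$ of
$\psi(B_m(\varsigma))$, where $\varsigma=\min\{1,h/b\}\ge b$. On this ball
$\|D\psi\|\le C$, and $|D\psi\,a|\le C\varsigma$ for a unit $a\in\ker J$.
Use boxes with side $h/\varsigma$ along $a$ and side $h$ in the other
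directions. They show that the image is covered by
\[
C(1+\varsigma/h)^{m-1}(1+\varsigma^2/h)
\]
balls of radius $Ch$. This number is at most $Cb^{-m}h/b$ for
$b^2<h\le b$, and at most $C(1+h^{-m})$ for $h>b$. By comparison of volumes
in $\R^k$, each ball accounts for at most $(C/\rho_1^2)^k\le C_*$ cubes.
Sum over the levels and multiply by $2^k$. The partition has at most
$C_*b^{-m}$ cubes.

\paragraph{Two nodes.}
Fix a cube of the partition, a state $z=(y,u)$ with $u$ in it, and a good
point. Put $\delta=|\psi(W)-\xi|\le|\bT(U-z)|$. By \eqref{eq:stop},
\begin{equation}\label{eq:EW}
E(W)\le2\delta+b\max\{d,b\}.
\end{equation}
Since $|\psi(W)-\psi(w_1)|\le2E(W)$, \eqref{eq:twopoint} gives
\begin{equation}\label{eq:far}
|W|^2\le32E(W)/\lambda\qquad\text{if }|W|\ge2\max\{d,b\}.
\end{equation}
We shall construct a rational function
$\widetilde\Xi(x,z)=(\tilde e,\widetilde R)$, with denominator $\vartheta$,
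such that
\begin{equation}\label{eq:goal}
|\widetilde\Xi-\Xi(W)|\le C\eta\delta+C_*b^2.
\end{equation}
Let $\Gamma$ be a large constant depending on $\lambda$ and $c$. If
$d\le\Gamma b$, take $\widetilde\Xi=0$ and $\vartheta=1$. Then
\eqref{eq:EW} and \eqref{eq:far} give $|W|^2\le C(\delta+b^2)$, and
\eqref{eq:goal} follows from \eqref{eq:Xi}.

Suppose now that $d>\Gamma b$. Let $w_2$ minimize $E$ over
$\mathcal N=\{w\in B_m(1):|w+w_1|\le d/2\}$. Put $i=2$ if $W\in\mathcal N$
and $i=1$ otherwise. In both cases $E(w_i)\le E(W)$ and $|W+w_i|\ge d/2$.
By \eqref{eq:twopoint},
\begin{equation}\label{eq:near}
d\,|W-w_i|\le16E(W)/\lambda\qquad\text{if }|W|\le2d.
\end{equation}
For $j=1,2$, define nodes that are affine in $u$ on the cube:
\[
\hat w_j=
\begin{cases}
w_j+D\psi(w_j)^\dagger(\xi-\psi(w_j))&\text{if }h\le bd\text{ and }E(w_j)\le2bd,\\
w_j&\text{otherwise}.
\end{cases}
\]
By \eqref{eq:lambda} and \eqref{eq:Xi},
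$\sigma_m(D\psi(w_j))\ge\lambda d/4$, so $|\hat w_j-w_j|\le12b/\lambda$. We
claim that
\begin{equation}\label{eq:nodes}
\max\{|W|,d\}\,|W-\hat w_i|\le C\delta+C_*b^2.
\end{equation}
If $|W|\ge2d$, then $bd\le|W|^2/(4\Gamma)$. For large $\Gamma$,
\eqref{eq:EW} and \eqref{eq:far} give $|W|^2\le C\delta$, which suffices. If
$|W|\le2d$, there are three possibilities.
\begin{itemize}[itemsep=0pt]
\item If $h>bd$, then $\hat w_i=w_i$ and \eqref{eq:stop} gives
$E(W)\le2\delta$. Use \eqref{eq:near}.
\item If $h\le bd\le\delta$, then $E(W)\le2\delta$ and
$d|\hat w_i-w_i|\le C\delta$. Use \eqref{eq:near} again.
\item If $h\le bd$ and $\delta<bd$, then $E(w_i)\le E(W)\le2bd$ and
$|W-w_i|\le Cb$. Taylor expansion at $w_i$ gives
$W-\hat w_i=D\psi(w_i)^\dagger\{\psi(W)-\xi+O(C_*b^2)\}$.
\end{itemize}
This proves \eqref{eq:nodes}.

\paragraph{Interpolation between the two fibers.}
For $j=1,2$ put
\[
\Xi_j=(e_j,R_j)=\Xi(w_j)+D\Xi(w_j)(\hat w_j-w_j),\qquad
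H_j=H(0;x)+S(x)\hat w_j+R_j.
\]
These are affine in $x$ and affine in $z$, and $e_j$ does not depend on $x$.
They differ from $\Xi(\hat w_j)$ and $H(\hat w_j;x)$ by at most $C_*b^2$,
and $|\Xi_j|\le C\eta d^2$. Let $\mathbf n=(w_1-w_2)/|w_1-w_2|^2$, so that
$|\mathbf n|\le1/d$. Define
\[
\vartheta=\langle\mathbf n,H_1-H_2\rangle,\qquad
\vartheta\,\widetilde\Xi=\langle\mathbf n,H_1\rangle\,\Xi_2
-\langle\mathbf n,H_2\rangle\,\Xi_1.
\]
We have $\vartheta=\langle\mathbf n,S(w_1-w_2)\rangle+O(b/d+\eta)$. For
large $\Gamma$ and small $\eta$, it lies in $[(1-c)/4,3]$ at good points.
For both values of $j$,
\[
\widetilde\Xi=\Xi_j+\vartheta^{-1}\langle\mathbf n,H_j\rangle(\Xi_2-\Xi_1).
\]
Take $j=i$. Since $H(W;x)=0$, we have $|H_i|\le C|W-\hat w_i|+C_*b^2$.
Together with \eqref{eq:Xi}, this gives
\[
|\widetilde\Xi-\Xi(W)|\le C\eta\max\{|W|,d\}\,|W-\hat w_i|+C_*b^2.
\]
Thus \eqref{eq:goal} follows from \eqref{eq:nodes}. At good points we also
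have $|H_j|\le C$, and hence $|\widetilde\Xi|\le C$.

\paragraph{The corrector.}
On every cube of the partition, set
\[
\widetilde W=-S^{-1}(H(0;x)+\widetilde R),\qquad
G=\Phi_0(\widetilde W)+\tilde e,\qquad
V=(\vartheta\det S)^2\,\bT^\T\{G-\bT(z-U_0)\}.
\]
At a good point $W=-S^{-1}(H(0;x)+R(W;x))$, and $\widetilde W$ is bounded.
So \eqref{eq:goal} gives $|G-\Phi(W)|\le C\eta\delta+C_*b^2$. Now fix
$\rho_1$ so that $C\eta\le1/2$. The expression in braces then equals
$\bT(U-z)$, plus a vector of at most half that length, plus $O(C_*b^2)$. The
scalar factor is bounded above and below, so \eqref{eq:cone} holds up to an
error $C_*b^2$.

By Cramer's rule, $\vartheta\det S\cdot\widetilde W$ is a polynomial of
degree at most $m+1$ in $x$ and $2$ in $z$. Therefore $V$ is a polynomial of
degree at most $2m+2$ in $x$ and $4$ in $z$. At every tube point of the
cell, $|\vartheta|+\|S\|\le C$ and
$|H(0;x)|+|\vartheta\widetilde\Xi|\le C/\ell$. Hence
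$|V|\le C_*\ell^{-2}$, and $V$ is a $b^2$-corrector.

\subsubsection{Singularities of finite order}

Here $\ell=1$ and $U=F$. Put $b=\bar n^{-1/(2\nu+m)}$. It suffices to find a
$b^\nu$-corrector that is a polynomial of bounded degree on each of
$Cb^{-m}$ cubes. Apply Lemma~\ref{lem:chart} at $q_a$ with
$\varrho=\rho\le1/L$, and put $\psi(w)=f(q_a)+\varphi_{q_a}(\rho w)$. Until
$\rho$ is fixed, $C$ does not depend on it.

For a cube with center $u_*$ and diameter $h$, let $E(w)=|\psi(w)-u_*|$.
Subdivide until $h\le\max\{b,\min_{B_m(1)}E/2\}$. The center of a subdivided
cube is within $2h$ of the Lipschitz image $\psi(B_m(1))$. There are at most
$C(1+h^{-m})$ such cubes at each level, so the partition has at most
$Cb^{-m}$ cubes. On each of them, at good points,
\begin{equation}\label{eq:EWc}
E(W)\le2\max\{|F(x)-u|,b\}.
\end{equation}

Fix a cube. Take the nodes in \eqref{eq:order} for $y=u_*-f(q_a)$, project
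them onto $B_m(\rho)$, and divide by $\rho$. Projection preserves
\eqref{eq:order} on that ball. Repeat each node $\nu$ times to obtain
$w_1,\dots,w_s$. Since $\nu\ge2$,
\begin{equation}\label{eq:Omega}
\Omega:=\rho^s\prod_{j=1}^s|W-w_j|\le C\min\{\rho E(W),\ E(W)^\nu\}.
\end{equation}
Let $\tilde\psi$ and $\widetilde R$ be the Kergin interpolants of $\psi$ and
$R(\cdot;x)$ at these nodes. Put
$\widetilde H(w)=H(0;x)+S(x)w+\widetilde R(w)$, a polynomial in $(w,x)$. By
\eqref{eq:kergin} and the rescaling in Lemma~\ref{lem:chart},
\[
|\tilde\psi(W)-F(x)|\le C\Omega,\qquad|\widetilde H(W)|\le C\Omega/\rho.
\]
On $B_m(3)$, the derivatives $D\tilde\psi$, $D\widetilde R$ and
$D^2\widetilde R$ are bounded by $C\rho$.

We approximate $W$ by one secant step for each node. Write
$\widetilde H[w,w']=\int_0^1D\widetilde H(w+t(w'-w))\,dt$, and define
\[
\tilde w_1=w_1,\qquad
\tilde w_j=\tilde w_{j-1}-\widetilde H[\tilde w_{j-1},w_j]^{-1}
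\widetilde H(\tilde w_{j-1}),\quad 2\le j\le s.
\]
While the iterates stay in $B_m(3)$, each inverted matrix is within $C\rho$
of $S(x)$. The identity
$\widetilde H(w)=\widetilde H(W)+\widetilde H[w,W](w-W)$ then gives
\[
|\tilde w_j-W|\le C\rho\,|W-w_j|\,|\tilde w_{j-1}-W|+C\Omega/\rho.
\]
For small $\rho$, induction shows that the iterates stay in $B_m(3)$ and
that $|\tilde w_s-W|\le C\Omega/\rho$. So $G(x)=\tilde\psi(\tilde w_s)$
satisfies $|G-F|\le C\Omega$. By \eqref{eq:EWc} and \eqref{eq:Omega}, we can
fix $\rho$ so that
\[
|G(x)-F(x)|\le\tfrac12|F(x)-u|+Cb^\nu.
\]

Each step divides by a determinant that is at least $1/C$ at good points. By
induction, $G$ is a quotient of polynomials in $x$ of bounded degree, both
bounded on $B_D(2L)$, with denominator $\vartheta\ge1/C$ at good points.
Thus $V=\vartheta(x)(G(x)-u)$ is the required corrector. This completes the
proof of Proposition~\ref{prop:two}. \qed

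\subsection{Phase 3: proof of Proposition~\ref{prop:three}}

There are at most $n^C(C\log n)^N$ candidates, each within $2L$ of $F$ on
the tube. Lemma~\ref{lem:select}, with equal weights and $\delta=1/2$,
bounds the risk by twice that of the best candidate plus $CN\log n/n$. On
each cell of the given localizer, compare with the first run whose matrix
lies in the event of Proposition~\ref{prop:two}. Such a run fails to exist
with probability at most $1/n$, which adds at most $4L^2\mu_a/n$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

For bounded $n$ take $\widehat F=0$. Otherwise condition on Phase~1 and
combine the three propositions. Here $N\le C$, $\ell=1$ and
$\sum_a(\mu_a+N^{-1})=2$. The minimum in the first line of
$\varepsilon_a^2$ is the term $j=0$ of \eqref{eq:sum}. For $s=2$ we have
$\Psi(n,D)\le C(D^{2m+2}/n)^{4/(m+4)}$. The term $\log n/n$ is smaller than
each stated rate, up to a constant. The risk bounds follow.

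It remains to show that one localizer costs $n(Dp\log n)^C$ operations. In
the linear routine, the penalized Gram matrix $G_0$ of the sample has
nonzero blocks only between nested cubes. Cholesky elimination from the
leaves to the root creates no new blocks, and there are $O(n)$ cubes over
all cells. The fit \eqref{eq:FW} equals the ridge prediction divided by
$(1+\phi^\T G_0^{-1}\phi)^2$. Its evaluation involves only one path of the
tree. In the polynomial routine, each observation meets $O(\log(pn))$ cubes,
each with $(Dp\log n)^C$ features. A cube without validation points need not
be split, and the penalized criterion is additive over cubes. One pass from
the leaves to the root therefore minimizes it. The minimization in Phase~3
separates over cells. \qed

\subsection{Proof of Corollary~\ref{cor:WM}}

Measure lengths in units of the reach and responses in units of
$\sigma_{f,+}\sigma_N$, and put $\ell=\sigma_N\asymp D^{-1/2}$. Assumptions
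(A1), (A3) and (A5) imply (H1), (H2) and (H3b), with $L$ and $\omega$
depending only on the fixed model parameters. Indeed, graph frames and
parallel frames differ by $O(|v|^2)$, which adds a linear term to the
modulus. If $\Sigma$ is empty, (H3a) holds.

We use the following statement from
\citet[Proposition~3.1 and its proof in Appendix~A.3]{WM}. With probability
at least $1-Cn^{-\tau-2}$, their pilot assigns to every tube point $x$ a
center $x_S$ with $|x_S-\Pi_\M x|\le Cw_Y$. Each center is also within
$Cw_Y$ of the base point of a designated pilot observation, its owner. Here
$w_Y\le\varepsilon_0\ell$, and $C$ does not depend on $\varepsilon_0$. As
noted after their (A5), the pilot noise has norm at most $C\varepsilon_0$ in
our units.

Choose $\varepsilon_0$ so that $Cw_Y\le\rho\ell/8$. Take a maximal
$\rho\ell/2$-separated set of centers $x_a$. Let $y_a$ and $q_a$ be the
response and base point of the owner, and assign $x$ to the $x_a$ nearest to
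$x_S$. For small $\varepsilon_0$ this is a localizer with all $\pi_a=0$. The
$q_a$ are $\rho\ell/4$-separated and cover $\M$ at radius $\rho\ell$, so
$N\asymp\mathsf v\ge D^{m/2}/C$. Proposition~\ref{prop:three} gives the
bound for full-rank links.

In general, there are at most $C$ singular cells, by (A3). Each has mass at
most $C/N$, by (A2). Their total contribution is at most
\[
C_*N^{-1}(D^{2m+2}N/n)^{4/(m+4)}\le C_*(D^7\mathsf v/n)^{4/(m+4)},
\]
because $2m+2-m(m+4)/8\le7$ for all $m$. The other terms obey the same bound
when $D^7\mathsf v\le n$. Otherwise the claim is trivial. \qed

\subsection{Generic links have finite order}\label{app:generic}

Let $\M$ and $f$ be $C^\infty$. The map $f$ is called finite if, at each
$q$, the components of $f-f(q)$ generate an ideal of finite codimension
$\mu$ in the ring of smooth germs. For $p\ge m$, Tougeron's theorem states
that finite maps are residual in $C^\infty(\M,\R^p)$
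\citep[Chapter~VII, \S2]{GG}. We check that every finite map satisfies
\eqref{eq:order}.

By the Malgrange preparation theorem \citep[Chapter~IV]{GG}, the germs at
$q$ form a module with $\mu$ generators over the germs at $f(q)$. By
Cayley--Hamilton, each coordinate $v^{(i)}$ satisfies
$P_i(v^{(i)},\varphi_q(v))=0$ near $0$. Here $P_i(\cdot,y)$ is monic of
degree $\mu$, with coefficients smooth in $y$. Let $\xi_{ij}$ be the real
parts of its roots. For small $v$ and $y$,
\[
\prod_{j=1}^\mu|v^{(i)}-\xi_{ij}|\le|P_i(v^{(i)},y)|
\le C_f|\varphi_q(v)-y|,\qquad i=1,\dots,m.
\]
Take as nodes the $\mu^m$ points of the grid formed by the $\xi_{ij}$. Given
$v$, pick in each coordinate the closest $\xi_{ij}$, and let $i_0$ be the
coordinate where this distance is largest. The $\mu$ nodes that use the
picked values outside coordinate $i_0$ have distances at most
$\sqrt m\,|v^{(i_0)}-\xi_{i_0j}|$ from $v$. The remaining distances are
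bounded. This proves \eqref{eq:order} near $q$ for small $y$. For other $y$
it is trivial on a smaller ball.

Nodes may be projected into the ball and so regarded as points of $\M$.
Extra nodes change only the constant, and passing to graph coordinates does
not increase distances. A finite cover of $\M$ therefore gives common values
of $r$ and $L$.

\section{Minimax rate and necessity of a rank condition}\label{app:lower}

Fix a smooth closed convex hypersurface
$\M_0\subset\R^m\times[0,\infty)$ with reach at least $4$ that contains
$[-2,3]^m\times\{0\}$. In this appendix $L$ exceeds a constant depending on
$m$ and $s$.

\subsection{The statistical lower bound}

\begin{proposition}\label{prop:lower}
For $p\ge m$ and $D>m$, every estimator has worst-case risk at least
$C^{-1}D_n^{(2s-m)_+/(2s+m)}n^{-2s/(2s+m)}$ under (H1), (H2), (H3a) and
(H4).
\end{proposition}

\begin{proof}
Take an integer $1\le d\le\min\{D-m,\sqrt n\}$, and let
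$1/h=\lceil(n/d^2)^{1/(2s+m)}\rceil$. Divide $[0,1]^m$ into cubes
$I_a=t_a+[0,h]^m$. Fix a nonzero smooth $\phi$ supported in $[1/4,3/4]^m$
and a small constant $\epsilon$. For signs $\theta_{aj}$, put
\[
g(t)=\sum_{j=1}^dg_j(t)e_{m+j},\qquad
g_j(t)=\epsilon h^{s+1}d^{-1/2}\sum_a\theta_{aj}\,\phi((t-t_a)/h).
\]
Then $\|g\|_{C^{s+1}}\le C\epsilon$, and $|g|^2$ does not depend on the
signs. Replace the flat face of $\M_0\subset\R^D$ by the graph of $g$. The
new manifold is the image of $\M_0$ under
$x\mapsto x+\chi(x_{m+1})g(x_1,\dots,x_m)$, for a fixed cutoff $\chi$. This
map is $C\epsilon$-close to the identity in $C^{s+1}$. The reach is thus at
least one \citep[Theorem~4.19]{Federer}, and the inverse function theorem
gives (H1).

Let $f(q)=(q_1,\dots,q_m,0,\dots,0)$, and let the noise be standard
Gaussian. Let $X=t+\frac c2e_{m+j}$, with $t\in[0,1]^m$ and $j\le d$
independent and uniform. All hypotheses hold, and the design does not depend
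on the signs. The base point of $X$ is $w+g(w)$, where $w$ is the fixed
point of the contraction
\[
w=t+\tfrac c2\nabla g_j(w)-\tfrac12\nabla|g|^2(w),
\]
and $F(X)=(w,0)$. Since $|w-t|\le C\epsilon h^s<h/4$, for $t\in I_a$ the
solution depends on the signs only through $\theta_{aj}$. Subtract the
equations for its two values. The gradient of $|g|^2$ has Lipschitz constant
$O(\epsilon^2)$, so the two solutions satisfy
\[
|w^+-w^-|=c\epsilon h^sd^{-1/2}
\bigl\{|(\nabla\phi)((t-t_a)/h)|+O(\epsilon)\bigr\}.
\]
One sign change therefore alters $F$ by a squared $L^2$ distance of order
$\epsilon^2h^{2s+m}/d^2$, and different signs act on disjoint sets. The
Kullback--Leibler divergence between neighboring samples is at most
$C\epsilon^2$. There are $dh^{-m}$ signs, so Assouad's lemma
\citep[Theorem~2.12]{Tsybakov} bounds the risk below by
\[
C^{-1}h^{2s}/d\asymp d^{(2s-m)/(2s+m)}n^{-2s/(2s+m)}.
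\]
Take $d=1$ if $2s\le m$, and $d$ as large as allowed otherwise.
\end{proof}

\subsection{The computational obstruction}

In the continuous LWE problem one observes pairs $(\xi,\theta)$ with
$\xi\sim N(0,I_d/2\pi)$. Either
$\theta=2\sqrt d\langle\xi,w\rangle+N(0,\beta^2/2\pi)$ modulo one, for a
hidden uniform unit vector $w$, or $\theta$ is uniform and independent of
$\xi$. \citet{BRST} prove that, for inverse-polynomial $\beta$, an efficient
distinguisher yields efficient quantum algorithms that approximate
worst-case lattice problems within polynomial factors. The next statement
transfers the reductions of \citet{SZB} and \citet{LZZ} to our setting.

\begin{proposition}\label{prop:hard}
Fix $m,p\ge1$ and put $m'=\min\{p,m-1\}$. In (H3a), replace $\sigma_m$ by
$\sigma_{m'}$, with no condition if $m'=0$, and keep the other hypotheses.
Suppose a polynomial-time estimator has risk at most $D^Kn^{-1/K}$ on this
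class, for some $K$. Then continuous LWE is solvable in polynomial time for
some inverse-polynomial $\beta$.
\end{proposition}

\begin{proof}
Embed $\M_0$ in $\R^{m-1}\times\R^d\times\R$ with its $m$th axis along $w$.
Let $\iota(q)=(q_1,\dots,q_{m'},0,\dots,0)\in\R^p$, $a=d^{-2s}$, and
\[
f(q)=\iota(q)+a\cos(4\pi d^{3/2}\langle q,w\rangle/c)\,e_p.
\]
Let $X=(t,c\xi/d,0)$ with $t$ uniform on $[0,1]^{m-1}$. For large $d$, the
event $|\xi|\le d$ has probability at least $1-e^{-d}$. Conditionally on it
the model belongs to the class, and
$F(X)=\iota(X)+a\cos(4\pi\sqrt d\langle\xi,w\rangle)e_p$.

Choose $n$ polynomial in $d$ with $D^Kn^{-1/K}\le a^2/d$, and put
$\beta=1/n$. Give the estimator the responses
$Y=\iota(X)+a\cos(2\pi\theta)e_p+N(0,I_p)$. In the planted case, the
Kullback--Leibler divergence of this sample from one with mean $F$ and
standard Gaussian noise is $O(na^2\beta^2)=o(1)$. Let $G$ be the last
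coordinate of $(\widehat F-\iota)/a$, clipped to $[-1,1]$. With probability
tending to one, $G(X)$ is within $o(1)$ of
$\cos(4\pi\sqrt d\langle\xi,w\rangle)$ in $L^2$. On fresh pairs, the mean of
$G(X)\cos(2\pi\theta)$ is then at least $1/2-o(1)$. In the other case it is
zero. An empirical average distinguishes the two cases.
\end{proof}

\end{document}
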